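# Proper Learning Without Closure Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper learner must output a member of the concept class. For topologically *closed* classes, the cost of this requirement is governed by a Helly-type parameter, the hollow star number. Kane, Livni, Moran and Yehudayoff (COLT 2019) proved this for distributed learning and left non-closed classes open. The characterization of optimal proper PAC learning by Bousquet, Hanneke, Moran and Zhivotovskiy (COLT 2020) has a similar gap. We settle the first question, and we close the second gap for countably supported distributions on arbitrary domains. A class is properly learnable with polylogarithmic communication if and only if its VC dimension and hollow star number are finite. The same condition characterizes proper PAC learning from $O(1/\varepsilon)$ samples. Both results follow from a structure theorem: the pointwise closure of a class of VC dimension $d$ is reached by taking limits of well-ordered sequences $d+1$ times, whatever the cardinality of the domain. Consequently, $d+1$ sample points suffice to exchange a hypothesis in the closure for a member of the class. This number is optimal up to an additive one.

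## 1 Introduction

In the PAC model [Val84], every class $\mathcal H$ of finite VC dimension $d$ is learned by empirical risk minimization [BEHW89]. This rule is *proper*: its output lies in $\mathcal H$. The most economical general learners, however, output majority votes, which are usually improper. Voting attains the optimal sample complexity $\Theta((d+\log(1/\delta))/\varepsilon)$ [Han16]. It also lets parties holding separate samples learn with communication logarithmic in $1/\varepsilon$ [BBFM12, DPSV12]. The following model asks when the latter can be done properly.

**Definition 1 (Proper learning protocols; [KLMY19]).** Alice and Bob hold nonempty finite labeled samples that are jointly realizable by $\mathcal H$. They follow a deterministic protocol. Each message costs one unit and is either a bit or an example from the sender's sample. The transcript must determine a concept in $\mathcal H$ that misclassifies at most an $\varepsilon$ fraction of the combined sample. We write $C_{\mathcal H}(\varepsilon)$ for the least worst-case cost of such a protocol.

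The relevant parameter is the *hollow star number* $k$, the largest size of a minimal non-realizable finite sample. Kane et al. [KLMY19] showed that a closed class has $C_{\mathcal H}(\varepsilon)=\widetilde O(dk^2\log(1/\varepsilon))$ if $d$ and $k$ are finite, and $C_{\mathcal H}(\varepsilon)=\widetilde\Omega(1/\varepsilon)$ otherwise. Here *closed* means that $\mathcal H$ contains every function that it can match on every finite set. After stating this result, they write: "We do not know whether Theorem 10 can be extended to non-closed classes."

The same obstacle arises in PAC learning. Bousquet et al. [BHMZ20] showed that a closed VC class has a proper learner with optimal dependence on $\varepsilon$ exactly when $k<\infty$. For other classes, their upper bound needs a larger parameter, the projection number, which can be infinite when $k=2$.

In both models, finite $k$ turns a vote into a function in the closure $\overline{\mathcal H}$. What is missing is a cheap way back to $\mathcal H$. Such a way need not exist in every learning model. For singletons on $\mathbb N$, a deterministic proper online learner can be forced to make arbitrarily many mistakes, whereas one mistake suffices for the closure. This leaves the question:

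> *Do the VC dimension and the hollow star number characterize efficient proper learning for all classes, closed or not?*

**Our contributions.** We answer this question affirmatively.

1. **A characterization for all classes (Theorem 2).** Finiteness of $d$ and $k$ is equivalent to proper learning with polylogarithmic communication. It is also equivalent to proper PAC learning with optimal dependence on $\varepsilon$.
2. **The structure of the closure (Theorems 3 and 6).** Every function in $\overline{\mathcal H}$ is a $(d+1)$-fold iterated limit of members of $\mathcal H$. On any finite set, it is matched by a concept that is named by $d+1$ points of that set. Some classes need $d$ points.
3. **Transfer from the closure (Theorems 4 and 5).** Passing from $\overline{\mathcal H}$ to $\mathcal H$ costs $2(d+1)$ examples in a protocol, $O((d+\log(2/\delta))/\varepsilon)$ unlabeled examples in PAC learning, and $d+1$ examples in a compression scheme.

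All results are theorems of ZFC. Our constructions use the axiom of choice, so we state the PAC results for countably supported distributions, where measurability is automatic. The results on protocols and compression carry no such restriction.

### 1.1 Related Work

**Helly-Type Parameters.** The closest works are [KLMY19, BHMZ20], and we use their theorems for closed classes as black boxes. Kane et al. note that their result extends under some other restrictions, such as a countable domain. Hanneke and Shaeiri [HS26] improved the upper bound of [BHMZ20], again assuming a finite projection number. By Theorem 4, any such bound also holds, up to an additive term of optimal order, with the hollow star number in place of the projection number.

**Proper Sample Compression.** Chernikov [Che26] proved that every class of VC dimension $d$ has a proper compression scheme of size $2^{O(d)}$. Proper compression alone gives neither cheap protocols nor optimal PAC rates, since it also exists when $k=\infty$. Ben-David and Litman [BL98] proved a compactness theorem for improper compression. Theorem 5 is a proper counterpart.

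**Learning and Cardinality.** Ben-David et al. [BHM+19] encode a finite set by successive maxima in well-orders, an idea that goes back to Kuratowski [Kur51]. The number of maxima is bounded only on domains of cardinality below $\aleph_\omega$. Building on their work, Asilis et al. [ADD+25] showed that proper *multiclass* learnability can be independent of ZFC and is not determined by finite restrictions. We also use successive maxima, but we bound their number by the VC dimension.

**Model Theory.** Points in the closure of a *countable* VC class are limits of ordinary sequences [BFT78, Sim15]. Our Lemma 9 uses the bounded-alternation argument from this literature, in particular from the honest definitions of Chernikov and Simon [CS13]. Bays, Ben-Neria, Kaplan and Simon [BBKS24] study families of finite sets that cover every finite subset of the domain. Such a family can have finite VC dimension on $\omega_1$ but not on $\aleph_\omega$. This is the closest precedent we know for the way Lemma 10 turns a hierarchy of cardinalities into a shattered set.

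## 2 Preliminaries

**Notation.** A concept class is a nonempty set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, where $\mathcal X$ is any set. We write $[b]=\{1,\dots,b\}$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors. Finite sets count as countable.

**Hollow star number.** A sample is a finite sequence of examples $(x,y)\in\mathcal X\times\{0,1\}$. It is *realizable* if some $h\in\mathcal H$ satisfies $h(x)=y$ on all of its examples. The hollow star number $k(\mathcal H)$ is the supremum of the sizes of non-realizable samples all of whose proper subsamples are realizable.

**Closure.** The closure of $\mathcal H$ in the product topology is
$$\overline{\mathcal H}=\{g\in\{0,1\}^{\mathcal X}:\text{ for every finite }S\subseteq\mathcal X,\text{ some }h\in\mathcal H\text{ agrees with }g\text{ on }S\}.$$
The class $\overline{\mathcal H}$ is closed and has the same realizable samples as $\mathcal H$. The two classes therefore have the same VC dimension and hollow star number.

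**Proper sample complexity.** Let $m_{\mathcal H}(\varepsilon,\delta)$ be the least $n$ for which some learner with outputs in $\mathcal H$ has the following guarantee. For every countably supported distribution $\mathcal D$ and every $f\in\mathcal H$, given $n$ i.i.d. points labeled by $f$, it returns $h$ with $\mathcal D(h\ne f)\le\varepsilon$ with probability at least $1-\delta$. Learners may be randomized, with a countably supported output distribution on each sample.

## 3 Approximation Conditions

Membership of $g$ in $\overline{\mathcal H}$ says that a matching concept exists for each finite set. That concept may depend on the whole set. We introduce two stronger conditions that limit this dependence.

**Definition 2 (Iterated limits).** Let $\kappa$ be an infinite cardinal. A sequence $(g_\alpha)_{\alpha<\kappa}$ *converges* to $g$ if, for each $x$, we have $g_\alpha(x)=g(x)$ for all sufficiently large $\alpha<\kappa$. Put $\mathcal H^{(0)}=\mathcal H$. Let $\mathcal H^{(j+1)}$ consist of the limits of convergent sequences in $\mathcal H^{(j)}$, of any length $\kappa$.

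Constant sequences show that $\mathcal H^{(j)}\subseteq\mathcal H^{(j+1)}$. The second condition is the one that learners use.

**Definition 3 (Selectors).** A *selector of depth $b$* consists of a linear order $\prec_u$ on $\mathcal X$ for each sequence $u$ of fewer than $b$ points, and a concept $h_u\in\mathcal H$ for each $u\in\mathcal X^b$. On a nonempty finite set $S\subseteq\mathcal X$, it computes the *pivots*
$$x_i=\text{the largest element of }S\text{ under }\prec_{(x_1,\dots,x_{i-1})},\qquad i=1,\dots,b,$$
and outputs $h_{(x_1,\dots,x_b)}$. It is a selector *for $g$* if its output agrees with $g$ on $S$, for every such $S$.

**Proposition 1 (Relations between the conditions).** *For every class $\mathcal H$ and integer $b\ge0$,*
$$g\in\mathcal H^{(b)}\ \Longrightarrow\ g\text{ has a selector of depth }b\ \Longrightarrow\ g\in\overline{\mathcal H}.$$
*Moreover, selectors are stable: if a nonempty $T\subseteq S$ contains the pivots of $S$, then $T$ and $S$ have the same pivots and the same output.*

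The proof is in Appendix B.

## 4 Our Results

We begin with the answer to the question of Section 1.

**Theorem 2 (Main characterization).** *Let $\mathcal H$ be a class with at least three concepts, on any domain. Let $d=\mathrm{VC}(\m\mathcal H)$ and $k=k(\mathcal H)$. The following are equivalent.*

1. *Both $d$ and $k$ are finite.*
2. *$C_{\mathcal H}(\varepsilon)$ is at most polylogarithmic in $1/\varepsilon$.*
3. *$m_{\mathcal H}(\varepsilon,\delta)=O(\log(2/\delta)/\varepsilon)$, with a constant depending on $\mathcal H$.*

*When these conditions hold,*
$$C_{\mathcal H}(\varepsilon)=\widetilde O\!\left(dk^2\log\frac1\varepsilon\right),\qquad m_{\mathcal H}(\varepsilon,\delta)=O\!\left(\frac{k^2}{\varepsilon}\Big(d\log k+\log\frac2\delta\Big)\right).$$
*When they fail, $C_{\mathcal H}(\varepsilon)=\widetilde\Omega(1/\varepsilon)$.*

The new content is that condition 1 suffices for every class. It rests on the following structure theorem, which makes no assumption on $k$.

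**Theorem 3 (The closure is reached in $d+1$ steps).** *If $\mathrm{VC}(\mathcal H)=d<\infty$, then $\overline{\mathcal H}=\mathcal H^{(d+1)}$. In particular, every $g\in\overline{\mathcal H}$ has a selector of depth $d+1$.*

A learner for $\overline{\mathcal H}$ can thus be made proper for $\mathcal H$ by running a selector for its output.

**Theorem 4 (Transfer from the closure).** *If $\mathrm{VC}(\mathcal H)=d<\infty$, then for all $\varepsilon,\delta\in(0,1)$,*
$$C_{\overline{\mathcal H}}(\varepsilon)\le C_{\mathcal H}(\varepsilon)\le C_{\overline{\mathcal H}}(\varepsilon)+2(d+1),$$
$$m_{\overline{\mathcal H}}(\varepsilon,\delta)\le m_{\mathcal H}(\varepsilon,\delta)\le m_{\overline{\mathcal H}}\Big(\frac\varepsilon2,\frac\delta2\Big)+O\!\left(\frac{d+\log(2/\delta)}{\varepsilon}\right).$$
*The additional examples in the second line may be unlabeled.*

The additive PAC term has the order of the optimal improper sample complexity. Classes with the same finite restrictions have the same closure, so they have essentially the same proper sample complexity. This contrasts with the multiclass setting [ADD+25].

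**Proper compression.** A *proper scheme of size $(r,q)$* is a map $\rho$ that takes a sequence of at most $r$ examples and an index in $[q]$ to a concept in $\mathcal H$. Every nonempty realizable sample $S$ must be consistent with $\rho(T,j)$ for some index $j$ and some sequence $T$ of examples from $S$.

For the stable variant [BHMZ20], we treat samples as sets. A *stable proper scheme of size $r$* assigns to each realizable $S$ a subset $\pi(S)$ of size at most $r$, and reconstructs a concept $\rho(\pi(S))\in\mathcal H$ consistent with $S$. It must satisfy $\pi(T)=\pi(S)$ whenever $\pi(S)\subseteq T\subseteq S$.

**Theorem 5 (Compactness for proper compression).** *Let $\mathrm{VC}(\mathcal H)=d<\infty$.*

1. *If every restriction of $\mathcal H$ to a finite set has a proper scheme of size $(r,q)$, then $\mathcal H$ has one of size $(r+d+1,q)$.*
2. *If $\overline{\mathcal H}$ has a stable proper scheme of size $r$, then $\mathcal H$ has one of size $r+d+1$.*

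**Optimality.** The depth in Theorem 3 cannot be reduced by more than one, even with unlimited finite side information.

**Theorem 6 ($d$ points are necessary).** *For every $d\ge1$, there are a class $\mathcal H$ of VC dimension $d$ and a function $g\in\overline{\mathcal H}$ with the following property. Let $\rho$ map a sequence of at most $d-1$ points and a finite bit string to $\mathcal H$. Then there is a finite set $S$ such that no $\rho(T,w)$, with $T$ drawn from $S$, agrees with $g$ on $S$. In particular, $g\notin\mathcal H^{(d-1)}$.*

Theorems 2–4 are proved in Appendix C, and Theorems 5 and 6 in Appendix D.

## 5 Technical Overview

We outline the proof of Theorem 3, identifying concepts with their positive sets.

**A Natural Approach.** Suppose that a sequence $h_1,h_2,\dots$ in $\mathcal H$ converges to $g$. Each point has a time after which its label is correct. The sample point with the latest time names a concept that is correct on the whole sample. This handles countable domains. Longer sequences work in the same way: the tails $[\alpha,\omega_1)$ converge to $\varnothing$ along $\omega_1$.

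**One Limit Is Not Enough.** On $\mathbb N\sqcup\omega_1$, consider the concepts $\{n\}\cup[\alpha,\omega_1)$. The empty set is in the closure, but no single sequence converges to it. If the sequence has a countable cofinal part, that part has bounded $\alpha$. Otherwise, some value of $n$ recurs cofinally. Two nested limits do work, one for each coordinate.

In general, one can well-order $\mathcal X$, pass to the initial segment containing the sample, and induct on cardinality. This uses $n+1$ pivots on a domain of size $\aleph_n$, and gives no bound from $\aleph_\omega$ onward. Even for $\mathcal X=\mathbb R$, its success depends on the size of the continuum. We need to descend only when the class forces us to, and to charge each descent to the VC dimension.

*Step 1 (A limit for each subclass).* We construct a map $s$ from finite subsets of $\mathcal H$ to $\mathcal H$. Whenever a subclass $Y$ is invariant under $s$, the concepts $s(F)$ converge as $F$ grows inside $Y$. Call the limit $g_Y$; we arrange that $g_{\mathcal H}=g$. Each value $g_Y(x)$ is fixed by a finite *witness* in $Y$. Convergence holds because finite dual VC dimension bounds how often a label can alternate.

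*Step 2 (Descent).* Replace $Y$ by an invariant subclass of least cardinality that has the same limit and contains all witnesses saved so far. If this subclass is countable, an ordinary sequence finishes the job. Otherwise, we exhaust it by invariant subclasses of smaller cardinality, whose limits converge to $g_Y$, and recurse on these.

*Step 3 (Charging the descent).* By minimality, each smaller subclass has the wrong limit at some point. We repair that point by adding its witness. The subclass is still too small, so another point is wrong. Repeating this countably many times produces a *ladder*. We save all its witnesses and recurse on its union.

After $b$ descents, we have $b$ nested ladders. Every rung of a later ladder contains the saved witnesses of the earlier ladders. A sufficiently high rung of an earlier ladder contains any given finite set of later witnesses. We can therefore choose one point from each ladder so that their labels can be switched independently. These $b$ points are shattered, so $b\le d$.

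## 6 Conclusion and Future Work

For binary VC classes, the difference between a class and its closure costs $O(d)$ examples in communication and compression. In PAC learning, it costs a term no larger than the improper sample complexity. The hollow star number therefore characterizes efficient proper learning without a closure assumption.

Two questions remain. First, is the worst-case depth $d$ or $d+1$? Second, for which classes on a measurable space can the construction be made measurable? The argument of Lemma 11 applies to any distribution for which its events are measurable, but we do not prove that they always are.

## A Additional Preliminaries

The following two results are used only to deduce Theorem 2 from Theorem 4.

**Theorem 7 ([KLMY19, Theorem 10]).** *Let $\mathcal G$ be a closed class with VC dimension $d$ and hollow star number $k$. If both are finite, then $C_{\mathcal G}(\varepsilon)=\widetilde O(dk^2\log(1/\varepsilon))$. Otherwise, $C_{\mathcal G}(\varepsilon)=\widetilde\Omega(1/\varepsilon)$.*

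Kane et al. call $k$ the coVC dimension. They state the hypothesis as membership in their class $\mathsf P$, which they prove equivalent to finiteness of $d$ and $k$.

**Theorem 8 ([BHMZ20, Sections 2–4]).** *Let $\mathcal G$ have at least three concepts, VC dimension $d<\infty$, and hollow star number $k$.*

1. *If $\mathcal G$ is closed and $k<\infty$, then its projection number equals $k$, and $m_{\mathcal G}(\varepsilon,\delta)=O\big(k^2(d\log k+\log(2/\delta))/\varepsilon\big)$.*
2. *If $k=\infty$, then for a sufficiently small constant $\delta$ there is a sequence $\varepsilon_i\to0$ with $m_{\mathcal G}(\varepsilon_i,\delta)=\Omega(\log(1/\varepsilon_i)/\varepsilon_i)$.*

The learner in part 1 makes finitely many random choices from finite sets, and the distributions in part 2 have finite support. Both statements therefore hold under our conventions.

## B Relationships Between Conditions

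**Proof of Proposition 1.** We prove the first implication by induction on $b$. For $b=0$, output $g$ itself.

For $b\ge1$, let $(g_\alpha)_{\alpha<\kappa}$ be a sequence in $\mathcal H^{(b-1)}$ converging to $g$. Let $\tau(x)$ be the least $\alpha$ such that $g_\beta(x)=g(x)$ for all $\beta\ge\alpha$. As the first order, sort $\mathcal X$ by $\tau$, breaking ties by a fixed linear order. If the first pivot is $x$, continue with a selector of depth $b-1$ for $g_{\tau(x)}$. Every $y\in S$ has $\tau(y)\le\tau(x)$, so $g_{\tau(x)}$ agrees with $g$ on $S$. Hence the final output does too.

The second implication is immediate from the definition of $\overline{\mathcal H}$.

For stability, suppose that $T$ and $S$ have the same first $i-1$ pivots. They then use the same order at step $i$. The maximum of $S$ in this order lies in $T$, so it is also the maximum of $T$. ∎

## C Proof of Main Results

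### C.1 Proof of Theorem 3

Proposition 1 gives $\mathcal H^{(d+1)}\subseteq\overline{\mathcal H}$. For the converse, fix $g\in\overline{\mathcal H}$.

Given a map $s$ from the finite subsets of $\mathcal H$ to $\mathcal H$, call $Y\subseteq\mathcal H$ *invariant* if $s(F)\in Y$ for every finite $F\subseteq Y$. The class $\mathcal H$ is invariant, and every invariant set contains $s(\varnothing)$.

**Lemma 9 (A limit for each invariant subclass).** *There is a map $s$ with the following property. For every invariant $Y$ and every $x\in\mathcal X$, there are a label $g_Y(x)$ and a finite set $W(Y,x)\subseteq Y$ such that*
$$s(F)(x)=g_Y(x)\quad\text{for all finite }F\text{ with }W(Y,x)\subseteq F\subseteq Y.\tag{1}$$
*Moreover, $g_{\mathcal H}=g$.*

*Proof.* The sets $R_x=\{h\in\mathcal H:h(x)=g(x)\}$ have the finite intersection property, because $g\in\overline{\mathcal H}$. Let $\mathcal U$ be an ultrafilter on $\mathcal H$ that contains all of them.

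Put $\ell=2^{d+1}$. For every tuple $(h_1,\dots,h_\ell)\in\mathcal H^\ell$, some pattern in $\{0,1\}^\ell$ is not of the form $(h_1(x),\dots,h_\ell(x))$. This is Assouad's bound on the dual VC dimension [Ass83]. To see it, index the tuple by the subsets $I\subseteq[d+1]$. If all patterns occurred, there would be points $x_j$ with $h_I(x_j)=1$ exactly when $j\in I$, and these $d+1$ points would be shattered.

Let $c(h_1,\dots,h_\ell)$ be one missing pattern. Extend $c$ to shorter tuples $t$ by downward induction on length: $c(t)$ is the unique pattern $\sigma$ with $\{h:c(t,h)=\sigma\}\in\mathcal U$. Let $\sigma^\star$ be the value of $c$ on the empty tuple. For finite $F\subseteq\mathcal H$, define
$$G(F)=\{h\in\mathcal H: c(t,h)=c(t)\text{ for every }t\in F^j,\ 0\le j<\ell\}.$$
This is a finite intersection of members of $\mathcal U$, so it belongs to $\mathcal U$. Choose $s(F)\in G(F)$.

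*Claim.* Suppose that $h_i\in G(F_i)$ and $F_i\supseteq\{h_1,\dots,h_{i-1}\}$ for $i=1,\dots,2\ell$. Then there is no $x$ with $h_i(x)\ne h_{i+1}(x)$ for all $i<2\ell$.

Indeed, for any $i_1<\dots<i_\ell$, the definition of $G$ gives
$$c(h_{i_1},\dots,h_{i_\ell})=c(h_{i_1},\dots,h_{i_{\ell-1}})=\dots=\sigma^\star.$$
If the labels at $x$ alternated, we could choose $i_j\in\{2j-1,2j\}$ with $h_{i_j}(x)=\sigma^\star_j$. Then $x$ would realize the missing pattern of this tuple. This proves the claim.

Now fix an invariant $Y$ and a point $x$, and suppose that no label and finite set satisfy (1). Then for every finite $W\subseteq Y$ and each label $v$, some finite $F$ with $W\subseteq F\subseteq Y$ has $s(F)(x)=v$. Apply this repeatedly with $W=\{h_1,\dots,h_{i-1}\}$ and alternating $v$, setting $h_i=s(F_i)$. Invariance keeps every $h_i$ in $Y$. The resulting sequence contradicts the claim, so (1) holds.

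Finally, suppose that $g_{\mathcal H}(x)\ne g(x)$ for some $x$. Recursively put $F_i=W(\mathcal H,x)\cup\{h_1,\dots,h_{i-1}\}$. For odd $i$, take $h_i=s(F_i)$, which has label $g_{\mathcal H}(x)$ at $x$. For even $i$, take $h_i\in G(F_i)\cap R_x$; this set lies in $\mathcal U$ and so is nonempty. The labels at $x$ alternate, again contradicting the claim. ∎

Fix $s$ and the witnesses $W(Y,x)$ from now on. For invariant sets $Z\subseteq Y$,
$$W(Y,x)\subseteq Z\quad\Longrightarrow\quad g_Z(x)=g_Y(x).\tag{2}$$
This follows by applying (1) to both $Y$ and $Z$ with $F=W(Y,x)\cup W(Z,x)$.

Write $\langle A\rangle$ for the smallest invariant set containing $A$. It is obtained by applying $s$ to all finite subsets in countably many rounds, so $|\langle A\rangle|\le\max(|A|,\aleph_0)$. An increasing union of invariant sets is invariant.

**Definition 4 (Ladders and towers).** A *ladder* in an invariant set $Y$ consists of invariant sets $Z_0\subseteq Z_1\subseteq\dots\subseteq Y$ and points $x_0,x_1,\dots$ such that, for every $n\ge0$,
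$$g_{Z_n}(x_n)\ne g_Y(x_n)\qquad\text{and}\qquad W(Y,x_n)\subseteq Z_{n+1}.$$
Its *top* is the invariant set $Z=\bigcup_nZ_n$. Its *support* is the countable set
$$E=\bigcup_n\big(W(Z_n,x_n)\cup W(Y,x_n)\big)\subseteq Z.$$
A *tower of height $b$* is a list of $b$ ladders, whose data we mark with superscripts $1,\dots,b$, such that
$$Y^{j+1}\subseteq Z^j\ \text{ for }j<b,\qquad E^i\subseteq Z^j_0\ \text{ for }i<j.$$
The top of the tower is $Z^b$. The top of the empty tower is $\mathcal H$.

**Lemma 10 (Towers are short).** *Every tower has height at most $d$.*

*Proof.* Consider a tower of height $b$. Its sets are nested:
$$Y^1\supseteq Z^1\supseteq Y^2\supseteq Z^2\supseteq\dots\supseteq Y^b\supseteq Z^b.$$
Every support $E^i$ lies in $Z^b$, and hence in every $Z^j$ and every $Y^j$.

We choose indices $n_b,n_{b-1},\dots,n_1$ in this order. Once $n_j$ is chosen, write
$$p_j=x^j_{n_j},\qquad L_j=Z^j_{n_j},\qquad U_j=W(L_j,p_j),\qquad V_j=W(Y^j,p_j).$$
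Note that $U_j\cup V_j\subseteq E^j$. When we come to choose $n_j$, the set $\bigcup_{i>j}(U_i\cup V_i)$ is already defined, and it is a finite subset of $Z^j=\bigcup_nZ^j_n$. Take $n_j$ large enough that $L_j$ contains it.

For $i<j$, we also have $U_i\cup V_i\subseteq E^i\subseteq Z^j_0\subseteq L_j$. Moreover, $U_j\subseteq L_j$ by definition. Thus
$$U_i\subseteq L_j\ \text{ for all }i,\qquad V_i\subseteq L_j\ \text{ for all }i\ne j.\tag{3}$$

For $I\subseteq[b]$, define
$$F_I=\bigcup_{i\in[b]}U_i\ \cup\bigcup_{i\in[b]\setminus I}V_i,\qquad h_I=s(F_I)\in\mathcal H.$$

- If $j\notin I$, then $V_j\subseteq F_I\subseteq Y^j$. By (1), $h_I(p_j)=g_{Y^j}(p_j)$.
- If $j\in I$, then (3) gives $U_j\subseteq F_I\subseteq L_j$. By (1) and the definition of a ladder, $h_I(p_j)=g_{L_j}(p_j)\ne g_{Y^j}(p_j)$.

The concepts $h_I$ therefore realize all $2^b$ labelings of $p_1,\dots,p_b$. Hence $b\le d$. ∎

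**Proof of Theorem 3.** We show by downward induction on $b=d,d-1,\dots,0$ that
$$\text{the top }Z\text{ of any tower of height }b\text{ satisfies }g_Z\in\mathcal H^{(d+1-b)}.\tag{4}$$
For the empty tower, (4) says that $g=g_{\mathcal H}\in\mathcal H^{(d+1)}$. The selector then comes from Proposition 1.

Fix a tower of height $b$ with top $Z$. Let $B\subseteq Z$ be the union of its supports, which is countable. Among the invariant sets $Y$ with
$$B\subseteq Y\subseteq Z\qquad\text{and}\qquad g_Y=g_Z,$$
choose one of least cardinality $\kappa$. Such sets exist, since $Z$ is one.

*Case 1: $Y$ is countable.* Choose finite sets $F_1\subseteq F_2\subseteq\cdots$ with union $Y$. By (1), the concepts $s(F_n)$ converge to $g_Y$. Hence $g_Z\in\mathcal H^{(1)}\subseteq\mathcal H^{(d+1-b)}$.

*Case 2: $Y$ is uncountable.* Enumerate $Y=\{y_\beta:\beta<\kappa\}$. Fix $\alpha<\kappa$ and put $\lambda=\max(|\alpha|,\aleph_0)$, so that $\lambda<\kappa$. We build a ladder in $Y$ whose rungs have size at most $\lambda$. Start from
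$$Z_0=\big\langle B\cup\{y_\beta:\beta<\alpha\}\big\rangle.$$
Given an invariant $Z_n$ with $B\subseteq Z_n\subseteq Y$ and $|Z_n|\le\lambda$, the minimality of $\kappa$ implies $g_{Z_n}\ne g_Y$. Choose a point $x_n$ where they differ, and set
$$Z_{n+1}=\big\langle Z_n\cup W(Y,x_n)\big\rangle.$$
This set again lies in $Y$ and has size at most $\lambda$.

Since $Y\subseteq Z$ and $B\subseteq Z_0$, this ladder extends the tower to height $b+1$. By Lemma 10, Case 2 cannot occur when $b=d$, which settles the base of the induction.

For $b<d$, let $T_\alpha$ be the top of the new ladder. The induction hypothesis gives $g_{T_\alpha}\in\mathcal H^{(d-b)}$ for every $\alpha<\kappa$. Fix $x\in\mathcal X$. The set $W(Y,x)$ is finite and $\kappa$ is a limit ordinal. So for all sufficiently large $\alpha<\kappa$,
$$W(Y,x)\subseteq\{y_\beta:\beta<\alpha\}\subseteq T_\alpha\subseteq Y.$$
By (2), $g_{T_\alpha}(x)=g_Y(x)$ for these $\alpha$. Thus $(g_{T_\alpha})_{\alpha<\kappa}$ converges to $g_Y=g_Z$, and $g_Z\in\mathcal H^{(d+1-b)}$. This proves (4). ∎

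### C.2 Proof of Theorem 4

For every $g\in\overline{\mathcal H}$, fix a selector of depth $d+1$. We first show that selectors generalize, using the block argument of [BHMZ20] for stable compression schemes.

**Lemma 11.** *Let $g$ have a selector of depth $b\ge1$, and let*
$$r=\left\lceil\frac{b\ln4+\ln(1/\delta)}{b\varepsilon}\right\rceil.$$
*On $2br$ i.i.d. points from a countably supported $\mathcal D$, the selector outputs $h$ with $\mathcal D(h\ne g)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Split the points into $2b$ blocks of size $r$. For each set $J$ of $b$ blocks, let $h_J$ be the selector's output on their union. The other $br$ points are independent of $h_J$. Hence the event that $\mathcal D(h_J\ne g)>\varepsilon$ while $h_J$ agrees with $g$ on those points has probability at most $e^{-\varepsilon br}$. By a union bound, this event occurs for some $J$ with probability at most $4^be^{-\varepsilon br}\le\delta$.

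Some set $J$ of $b$ blocks contains all the pivots of the full sample. By stability, $h=h_J$. This concept agrees with $g$ on every block, so outside the event above, $\mathcal D(h\ne g)\le\varepsilon$. ∎

**Part 1 (Communication).** The classes $\mathcal H$ and $\overline{\mathcal H}$ have the same realizable samples. A proper protocol for $\mathcal H$ is therefore one for $\overline{\mathcal H}$. This proves the left inequality, even when $d=\infty$.

For the right inequality, run a proper protocol for $\overline{\mathcal H}$. Its output $g$ is known to both parties. They now evaluate the selector for $g$ on the set $S$ of all points in their samples.

In round $i$, both parties know the pivots $x_1,\dots,x_{i-1}$. Each sends an example whose point is largest in its own sample under $\prec_{(x_1,\dots,x_{i-1})}$. The larger of the two points is $x_i$. After $d+1$ rounds, the transcript determines a concept in $\mathcal H$ that agrees with $g$ on $S$, and so has the same error as $g$. The extra cost is $2(d+1)$.

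**Part 2 (Sample complexity).** For the right inequality, run a proper learner for $\overline{\mathcal H}$ with parameters $(\varepsilon/2,\delta/2)$, obtaining $g$. Then apply the selector for $g$ to fresh unlabeled points, using Lemma 11 with $b=d+1$ and the same parameters. This takes $O((d+\log(2/\delta))/\varepsilon)$ points. With probability at least $1-\delta$, the output $h\in\mathcal H$ and the target $f$ satisfy
$$\mathcal D(h\ne f)\le\mathcal D(h\ne g)+\mathcal D(g\ne f)\le\varepsilon.$$

For the left inequality, take a proper $(\varepsilon,\delta)$-learner for $\mathcal H$ that uses $n$ examples, and run it with a target $g\in\overline{\mathcal H}$. Let $h$ be its output. For $\eta>0$, choose a finite set of mass at least $1-\eta$, and choose $f\in\mathcal H$ that agrees with $g$ on this set. The samples labeled by $f$ and by $g$ coincide with probability at least $1-n\eta$, and $\mathcal D(f\ne g)\le\eta$. Therefore
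$$\Pr[\mathcal D(h\ne g)>\varepsilon+\eta]\le\delta+n\eta.$$
Letting $\eta\to0$ shows that the same learner works for $\overline{\mathcal H}$. ∎

### C.3 Proof of Theorem 2

The class $\overline{\mathcal H}$ is closed and has the same parameters $d$ and $k$ as $\mathcal H$.

Suppose that both parameters are finite. Apply Theorem 7 and part 1 of Theorem 8 to $\overline{\mathcal H}$, and then apply Theorem 4. The additive terms are absorbed, which gives the two stated upper bounds. Thus condition 1 implies conditions 2 and 3.

Suppose instead that condition 1 fails. Then $C_{\mathcal H}(\varepsilon)\ge C_{\overline{\mathcal H}}(\varepsilon)=\widetilde\Omega(1/\varepsilon)$ by Theorem 7, so condition 2 fails. If $d=\infty$, then $\mathcal H$ is not PAC learnable, even under finitely supported distributions [BEHW89]. If $d<\infty$ and $k=\infty$, then part 2 of Theorem 8 applies. In either case, condition 3 fails. ∎

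## D Proof of Additional Results

### D.1 Proof of Theorem 5

**Part 1 (Compactness).** We first build a scheme with outputs in $\overline{\mathcal H}$, by a compactness argument in the spirit of [BL98]. Let $M$ be the set of pairs consisting of a sequence of at most $r$ examples and an index in $[q]$. The space $\overline{\mathcal H}^{\,M}$ is compact by Tychonoff's theorem.

For a nonempty realizable sample $S$, let $K_S$ be the set of maps $\rho\in\overline{\mathcal H}^{\,M}$ that decode some message drawn from $S$ to a function consistent with $S$. This condition involves finitely many messages and points, so $K_S$ is closed.

Finitely many samples lie on a common finite set $\mathcal X_0$. Take a proper scheme for $\mathcal H|_{\mathcal X_0}$, extend each of its outputs to a member of $\mathcal H$, and decode all other messages arbitrarily. The resulting map lies in $K_S$ for each of these samples. By compactness, some $\rho$ lies in every $K_S$.

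Now compress $S$ as follows. Choose $(T,j)$ such that $g=\rho(T,j)$ is consistent with $S$. Append to $T$ the examples at the $d+1$ pivots of the selector for $g$, in order. The decoder removes the last $d+1$ examples, recovers $g$, and returns the concept that the selector assigns to those pivots. This concept lies in $\mathcal H$ and agrees with $g$ on the points of $S$.

**Part 2 (Stable schemes).** Let $(\pi,\rho)$ be the scheme for $\overline{\mathcal H}$. For a nonempty realizable $S$, put $g^S=\rho(\pi(S))$ and run the selector for $g^S$ on the points of $S$. Let $\rho'(S)\in\mathcal H$ be its output, which is consistent with $S$. Let $\pi'(S)$ consist of $\pi(S)$ and the examples at the pivots. The empty sample is compressed to itself and decoded arbitrarily.

Suppose that $\pi'(S)\subseteq T\subseteq S$. Stability of $\pi$ gives $\pi(T)=\pi(S)$, and hence $g^T=g^S$. Stability of the selector then gives $\pi'(T)=\pi'(S)$ and $\rho'(T)=\rho'(S)$. In particular, $\rho'(\pi'(S))$ is consistent with $S$. So $(\pi',\rho')$ is a stable proper scheme of size $r+d+1$. ∎

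### D.2 Proof of Theorem 6

We use a free-set argument in the style of [Kur51]. Let $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_d$, where $\mathcal X_j$ is a copy of the ordinal $\omega_j$. For $a\in\prod_j\mathcal X_j$, let $h_a$ label $x\in\mathcal X_j$ positive exactly when $x\ge a_j$. Let $\mathcal H$ consist of these concepts.

A set with one point from each part is shattered, and two points from the same part are not. Hence $\mathrm{VC}(\mathcal H)=d$. The zero function $g$ lies in $\overline{\mathcal H}$, because thresholds can be placed above any finite set.

Given $\rho$, we choose $x_d,x_{d-1},\dots,x_1$ in this order. At step $j$, the set
$$A_j=\mathcal X_1\cup\dots\cup\mathcal X_{j-1}\cup\{x_{j+1},\dots,x_d\}$$
has cardinality at most $\aleph_{j-1}$. So there are at most $\aleph_{j-1}$ messages $(T,w)$ with $T$ drawn from $A_j$. Since $\omega_j$ is regular, the $j$-th thresholds of their decodings are bounded in $\mathcal X_j$. Choose $x_j\in\mathcal X_j$ above all of them.

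Let $S=\{x_1,\dots,x_d\}$. A sequence $T$ of at most $d-1$ points from $S$ omits some $x_j$, and so is drawn from $A_j$. For every $w$, it follows that $\rho(T,w)(x_j)=1\ne g(x_j)$. In particular, $g$ has no selector of depth $d-1$, and Proposition 1 gives $g\notin\mathcal H^{(d-1)}$. ∎
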